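# The Complexity of Phase-Bounded Broadcast Networks over Trees of Bounded Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coverability in networks of finite-state processes that broadcast to their neighbours and go through at most $k$ phases of broadcasting or receiving. Guillou, Sangnier and Sznajder proved the problem decidable for $k\le2$ and undecidable for $k\ge6$. Over trees of fixed height $d$ and with no phase bound, it is complete for the fast-growing class $\mathbf F_{\Omega_d}$, where $\Omega_d$ is a tower of $d$ $\omega$'s. We show that, for every fixed $d\ge5$, the problem with three phases is $\mathbf F_{\Omega_{\lfloor (d-1)/2\rfloor}}$-complete, whereas with any fixed number $k\geq5$ of phases it is $\mathbf F_{\Omega_{d-4}}$-hard and belongs to $\mathbf F_{\Omega_{d-1}}$. Three phases thus halve the tower, and five phases remove at most four of its levels. The three-phase lower bound comes from a simulation of arbitrary protocols that turns height $h$ into $2h+1$ and also applies to unbounded height.

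## 1 Introduction

*Broadcast networks over graphs.* In the model of Delzanno, Sangnier and Zavattaro [3], copies of one finite-state protocol occupy the nodes of a graph, and a broadcast reaches the neighbours of its sender. The coverability problem asks whether, on some graph, some process can reach a given state. It is undecidable [3].

*Bounding the phases.* Guillou, Sangnier and Sznajder [5] showed that trees suffice for coverability, and introduced $k$-phase-bounded protocols. They proved coverability ExpSpace-complete for $k=1$, decidable for $k=2$, and undecidable for $k\ge6$. Both of their algorithms over graphs rest on a bound on the height of the trees.

*Bounding the height.* Balasubramanian and Schmidt [1] proved that coverability over trees of height at most $d$ is $\mathbf F_{\Omega_d}$-complete for arbitrary protocols. Delpy, Muscholl and Sutre [2] studied both kinds of bound for rendez-vous communication, where a phase is spent either with the parent or with the children. In their model, any fixed number of phases brings the complexity down to ExpSpace at every height.

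*Our contributions.* We show that broadcasts behave very differently, and that the values of $k$ left open in [5] do not all behave alike.

In Section 4 we simulate an arbitrary protocol on trees of height $h$ by a 3-phase-bounded protocol on trees of height $2h+1$. This is a quantitative strengthening of the undecidability theorem of [5], which follows from the case $h=\infty$.

In Section 5 we prove a matching upper bound for three phases at every height $d\geq5$. We also show that every fixed phase bound saves at least one level of the tower when $d\ge3$.

In Section 6 we show that five phases save at most four levels. Hence five phases are strictly harder than three for every $d\ge8$. We do not determine the exact level for $k\ge4$, nor for three phases and $d\le4$.

*Earlier ideas that we use.* Keeping two broadcasting processes in step by making them fail on untimely messages comes from [5, Section 4.1]. Duplicating a process that has not been heard is a standard argument, used in [5, Lemma 5.3]. Lemma 5.4 adapts Rackoff's induction [7] and Lazić and Schmitz's analysis of $\nu$-Petri nets [6]. Replacing zero tests by resets under a budget is taken from Schnoebelen [10].

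## 2 Preliminaries

### 2.1 Networks of processes

A *protocol* $P=(Q,\Sigma,q_{in},\Delta)$ is a finite automaton whose transitions are labelled by broadcasts $!!m$, receptions $?m$ (for $m\in\Sigma$), or $\tau$. A process in state $q$ *reacts* to $m$ by moving to $q'$, written $q\leadsto_m q'$, in two cases. Either $(q,?m,q')\in\Delta$, and it *receives* $m$. Or $q$ has no $?m$-transition and $q'=q$, and it *ignores* $m$.

A *topology* is a finite undirected graph without loops. A *configuration* labels its nodes with states, and is *initial* if all labels are $q_{in}$. In a *step*, either one node takes a $\tau$-transition, or one node takes a $!!m$-transition and all its neighbours react to $m$.

Trees are rooted and unordered, and height is counted in edges. For labelled trees, $|x|$ is the number of nodes, and $x\le y$ means that $x$ is obtained from $y$ by deleting subtrees. Steps are *monotone*: if $x\le y$ and $x\to x'$, then $y\to y'$ for some $y'\ge x'$.

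A sequence is *bad* if no element is below a later one. A map $\varphi$ *reflects the order* if $\varphi(x)\le\varphi(y)$ implies $x\le y$.

### 2.2 Coverability and complexity classes

A state $q_f$ is *coverable* on a topology if some run from the initial configuration puts some node in $q_f$.

We follow [9] for fast-growing complexity. With the standard fundamental sequences, where $\omega[x]=x+1$, let
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda[x]}(x).$$
The class $\mathscr F_{<\alpha}$ consists of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. It is closed under composition. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$, and hardness refers to reductions in $\mathscr F_{<\alpha}$. For $\alpha\ge3$ these classes form a strict hierarchy and are unaffected by an elementary overhead in time. Put $\Omega_1=\omega$ and $\Omega_{h+1}=\omega^{\Omega_h}$.

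**Theorem 2.1** ([1, Theorem 38]). *For every fixed $h\ge1$, coverability over trees of height at most $h$ is $\mathbf F_{\Omega_h}$-complete.*

## 3 Phase-Bounded Protocols

**Definition 3.1** ([5]). A protocol is *$k$-phase-bounded* if $Q$ is partitioned into classes $Q_0\ni q_{in}$ and $Q_i^b,Q_i^r$ for $1\le i\le k$, such that the following holds, with $Q_0^b=Q_0^r=Q_0$.

- A $\tau$-transition stays in its class.
- A broadcast leads from $Q_{i-1}^r\cup Q_i^b$ to $Q_i^b$, for some $i\geq1$.
- A reception leads from $Q_{i-1}^b\cup Q_i^r$ to $Q_i^r$, for some $i\geq1$, or from $Q_k^b$ to $Q_k^r$.

Suppose that every path of a protocol from $q_{in}$ has at most $k$ maximal blocks of broadcasts or of receptions, not counting a final block of receptions. Then recording the phase in the state makes the protocol $k$-phase-bounded. We do this implicitly.

Let $\mathrm{Cover}(k,d)$ be the coverability problem for $k$-phase-bounded protocols over trees of height at most $d$. Our main result is the following.

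**Theorem 3.2.** *Fix $d\ge5$.*

1. *$\mathrm{Cover}(3,d)$ is $\mathbf F_{\Omega_{\lfloor(d-1)/2\rfloor}}$-complete.*
2. *For every fixed $k\ge5$, $\mathrm{Cover}(k,d)$ is $\mathbf F_{\Omega_{d-4}}$-hard.*
3. *For every fixed $k$, $\mathrm{Cover}(k,d)$ belongs to $\mathbf F_{\Omega_{d-1}}$.*

The table gives the index $e$ of the class $\mathbf F_{\Omega_e}$ for $d\geq5$.

| | $k=3$ | $k=4$ | $k\ge5$ | no phase bound [1] |
|---|---|---|---|---|
| lower bound | $\lfloor(d-1)/2\rfloor$ | $\lfloor(d-1)/2\rfloor$ | $d-4$ | $d$ |
| upper bound | $\lfloor(d-1)/2\rfloor$ | $d-1$ | $d-1$ | $d$ |

Our constructions share two conventions.

- From $q_{in}$, a process picks a *role* by a $\tau$-transition. Any message arriving in $q_{in}$ makes it *fail*, that is, enter a sink state. So a process with a role chose it before any of its neighbours broadcast.
- Messages are grouped into *channels*. A role that *watches* a channel fails on every message of that channel for which no other behaviour is specified. Other messages are ignored unless a reception is specified.

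## 4 Simulating Any Protocol with Three Phases

A process with three phases can act as a memory cell that is written once and read once. It broadcasts a word, later broadcasts a second word, and lets a child confirm that the two are suitably related. We first describe this mechanism abstractly.

### 4.1 Call systems

Fix an alphabet $A$. For $u,v\in A^*$, we call $[u]$ a *deposit*, $(v)$ a *withdrawal*, and $[u](v)$ a *request*. For a set $L$ of requests, $\mathrm{Bag}(L)$ is the set of concatenations of deposits and withdrawals in which the withdrawals $(v)$ can be matched injectively to earlier deposits $[u]$ with $[u](v)\in L$.

A *call system* is a finite set of *procedures*. A procedure $X$ is a nondeterministic finite automaton that reads a request and writes on finitely many output tapes, its *slots*. In each slot it writes a concatenation of deposits and withdrawals. Each slot $s$ is assigned a procedure $X_s$.

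Let $L^0(X)$ be the set of requests that $X$ accepts without writing. Let $L^{r+1}(X)$ be the set of those that it accepts while writing a word of $\mathrm{Bag}(L^r(X_s))$ in each slot $s$. Put $L(X)=\bigcup_r L^r(X)$.

For each slot $s$ and parity $i\in\{0,1\}$, we use a channel $(s,i)$ that carries the letters of $A$, the brackets, and $\mathsf{done}$. We also use a separate message $\mathsf{ok}_{s,i}$ and two roles.

- A **courier** for $(s,i)$ broadcasts a request on $(s,i)$, letter by letter. It then broadcasts $\mathsf{done}$, either at once if the request lies in the regular set $L^0(X_s)$, or after receiving $\mathsf{ok}_{s,i}$.
- A **checker** for $(s,i)$ simulates $X_s$. It reads a letter by receiving it on $(s,i)$. It writes a letter in slot $s'$ by *receiving* it on $(s',1-i)$, and after each withdrawal it must receive $\mathsf{done}$ on that channel. It watches all these channels. On acceptance it broadcasts $\mathsf{ok}_{s,i}$ and stops.

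Both roles need at most three phases.

**Lemma 4.1.** *The following hold in every run on every topology.*

*(a) If a process broadcasts a request on $(s,i)$ as a courier does, and then receives $\mathsf{ok}_{s,i}$, the request belongs to $L(X_s)$.*

*(b) When a checker accepts, it has written a word of $\mathrm{Bag}(L(X_{s'}))$ in each of its slots $s'$.*

*Proof.* We argue by induction on time.

(a) The sender of $\mathsf{ok}_{s,i}$ has received everything that its neighbours sent on $(s,i)$, and these messages form one request. Every user of the channel starts with an opening square bracket, so only one neighbour has used it. The checker has therefore read exactly the request in question. By (b), this request is in $L(X_s)$.

(b) Call a deposit, or a withdrawal with its $\mathsf{done}$, a *block*. Between two blocks of slot $s'$, each adjacent courier for that channel has sent nothing, or exactly its deposit, or all its messages. Indeed, once a courier opens a block, the next message of any other courier is an opening bracket, which would make the checker fail. So each block comes from a single courier. Match each withdrawal with the deposit of the same courier. That courier has sent $\mathsf{done}$, so its request is in $L(X_{s'})$, directly or by (a). ∎

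**Lemma 4.2.** *Let $r\ge1$, and let a process broadcast a request of $L^r(X_s)$ on $(s,i)$. One can attach to it a tree of height at most $2r-1$, rooted in a checker, that answers $\mathsf{ok}_{s,i}$ and sends it nothing else.*

*Proof.* Fix an accepting run of $X_s$ and give the checker one courier per deposit. A courier whose deposit is never withdrawn is a leaf, and so is every courier when $r=1$. The other couriers get a subtree of height at most $2r-3$ by induction.

All nodes first choose their roles. Before each letter of a request is broadcast, the checker below advances to the point where it reads that letter. After the last letter it runs to acceptance. The parities keep the channels above and below a checker distinct, so no node fails. ∎

Section 6 also needs counters. A *counter automaton* has counters that start at zero and can be incremented, or decremented when positive. A *reset automaton* can also set them to zero.

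**Lemma 4.3.** *The language of a counter automaton can be checked, in the sense of Lemmas 4.1 and 4.2, by a tree of height $1$. The language of a reset automaton can be checked by a tree of height $3$.*

*Proof.* Present a word $z$ as the request $[\,](z)$. A counter is a slot whose procedure accepts $[\,](\,)$ without writing. An increment writes $[\,]$ and a decrement writes $(\,)$. Hence $r=1$ suffices.

With resets, cut the sequence of operations on each counter at its resets. Write each piece $\pi$ as $[\,](\pi)$ in a slot whose procedure is a counter automaton that executes $\pi$. Hence $r=2$ suffices. ∎

### 4.2 Encoding the runs of a protocol

Fix a protocol $P$. A tree with root state $q$ and subtrees $c_1,\dots,c_r$ is written $\langle q\,c_1\cdots c_r\rangle$. A tree has four kinds of *successors*:

- $\mathsf{id}$: nothing happens;
- ${\downarrow}m$: the root reacts to a message $m$ from outside;
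- ${\uparrow}m$: the root broadcasts $m$;
- $\tau$: any other step.

The procedure $\mathsf{Tree}$ reads $[\,](\langle q\,c_1\cdots c_r\rangle)$, guessing the factors $c_j$. It writes each $[\,](c_j)$ in a slot that calls $\mathsf{Tree}$. So it accepts exactly the codes of trees, and those of height at most $e$ lie in $L^e(\mathsf{Tree})$.

The procedure $\mathsf{Step}$ reads $[\langle q\,c_1\cdots c_r\rangle]\,(a\,\langle q'\,c'_1\cdots c'_p\rangle)$, again guessing the factors. It submits each $c_j$ to $\mathsf{Tree}$. In a slot that calls $\mathsf{Step}$, it writes
$$[c_1]\cdots[c_r]\,(a_1c'_1)\cdots(a_pc'_p),$$
for guessed kinds $a_j$. It checks that one of the following holds:

- $a=\mathsf{id}$, $q'=q$, and all $a_j$ are $\mathsf{id}$;
- $a={\downarrow}m$, $q\leadsto_mq'$, and all $a_j$ are $\mathsf{id}$;
- $a={\uparrow}m$, $(q,!!m,q')\in\Delta$, and all $a_j$ are ${\downarrow}m$;
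- $a=\tau$, $(q,\tau,q')\in\Delta$, and all $a_j$ are $\mathsf{id}$;
- $a=\tau$, exactly one $a_j$ is not $\mathsf{id}$, and it is either $\tau$ with $q'=q$ or ${\uparrow}m$ with $q\leadsto_mq'$.

These cases restate the semantics at the root, and subtrees that are not withdrawn are lost. By induction on $e$ we obtain two facts.

- If $[c](a\,c')\in L^e(\mathsf{Step})$, then $c$ and $c'$ are trees, and $c'$ is below an $a$-successor of $c$.
- If $c$ has height at most $e$ and $c'$ is an $a$-successor of $c$, then $[c](a\,c')\in L^e(\mathsf{Step})$.

**Theorem 4.4.** *Given $P$, a state $q_f$, and $h\in\mathbb N\cup\{\infty\}$ (in unary if finite), one can build in polynomial time a 3-phase-bounded protocol $P'$ and a state $q'_f$ such that the following are equivalent:*

1. *$q_f$ is coverable in $P$ on a tree of height at most $h$;*
2. *$q'_f$ is coverable in $P'$ on a tree of height at most $2h+1$;*
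3. *$q'_f$ is coverable in $P'$ on some topology.*

*Proof.* Add a **root** role that behaves as a checker without input and enters $q'_f$ on acceptance. It guesses words $c_0,\dots,c_r$ with $r\ge1$, letter by letter, and kinds $a_i$ that are not of the form ${\downarrow}m$. Its finite control checks that $c_0$ contains no state but $q_{in}$, that $c_0$ has bracket depth at most $h+1$, and that $c_r$ contains $q_f$. It writes $[c_{i-1}](a_ic_i)$ in slot number $i\bmod2$, and both slots call $\mathsf{Step}$. Thus each letter of $c_i$ is written in both slots as it is guessed.

A covering run of $P$ gives requests in $L^h(\mathsf{Step})$, so 1 implies 2 by the construction of Lemma 4.2. Clearly 2 implies 3.

Assume 3. Deposits and withdrawals alternate in each slot, so the matching is forced. By Lemma 4.1, each $c_i$ is below an $a_i$-successor of $c_{i-1}$. By monotonicity, $q_f$ is coverable from $c_0$. ∎

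Together with Theorem 2.1, this gives the following.

**Corollary 4.5.** *For $k\ge3$, $h\geq1$ and $d\ge2h+1$, $\mathrm{Cover}(k,d)$ is $\mathbf F_{\Omega_h}$-hard.*

With $h=\infty$, Theorem 4.4 likewise transfers the undecidability result of [3] to three phases.

## 5 Upper Bounds

We bound the size and length of a smallest covering run. Throughout this section $h\ge2$ is fixed.

### 5.1 Bad sequences of trees

Let $\mathcal T_m$ be the set of trees of height at most $h$ over $m$ labels. It is well-quasi-ordered by $\le$. For $n\ge2$, let $\Lambda_m(n)$ be the largest $N$ for which there is a bad sequence $t_{n+1},\dots,t_N$ in $\mathcal T_m$ with $|t_i|\le2^{i^m}$. This function is nondecreasing in $m$ and $n$, and $\Lambda_m(n)>n$.

The next lemma is a form of the length function theorem of [1]. Appendix A derives the form we use.

**Lemma 5.1.** *(i) There is $p\in\mathscr F_{<\Omega_h}$ with $\Lambda_m(n)\le F_{\Omega_h}(p(m+n))$ for all $m,n$. (ii) For each fixed $m$, $\Lambda_m$ is bounded by a function of $\mathscr F_{<\Omega_h}$.*

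One more label pays for iteration, and a constant factor in the number of labels pays for tuples of any length. In a tuple we allow a *blank* entry, of size $0$, which is below every tree.

**Lemma 5.2.** *(i) If $r\le5n$, then $\Lambda_m^r(n)\le\Lambda_{m+1}(n)$.*

*(ii) For every $J$, there is an order-reflecting map from $J$-tuples over $\mathcal T_m$, ordered componentwise, to $\mathcal T_{2m+3}$. It sends a tuple of total size $z$ to a tree of size at most $1+(J+1)z$.*

*Proof.* (i) Concatenate $r$ longest bad sequences, each starting at the index where the previous one ends. In the $e$-th sequence, attach $r-e$ leaves with a new label to every root. The result is bad, and $2^{i^m}+5i\le2^{i^{m+1}}$ for $i\ge3$.

(ii) Take a new root. For each nonblank entry $x_i$, attach to it the immediate subtrees of $x_i$, and one node carrying a primed copy of the root label of $x_i$. Below each of these children of the new root, add $i$ leaves labelled $\mathsf l$ and $J-i$ leaves labelled $\mathsf r$. An embedding must then preserve $i$. The height is at most $h$ because $h\ge2$. ∎

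### 5.2 Shortening runs

Call a node *early* if its state is in $Q_0\cup Q_1^b$, which means that it has received nothing. Give each node a fixed colour, *wide* or *narrow*, which $\le$ must respect. We add one kind of step:

> **Cloning.** An early wide node that has a child in state $q$ acquires a new narrow leaf child in state $q$.

Steps remain monotone.

**Lemma 5.3.** *Cloning does not change coverability over trees of height at most $d$.*

*Proof.* Consider the first cloning step of a run, in which $v$ clones its child $c$. Add a copy of the subtree of $c$ to the initial tree. Until that step, the copy reacts to $v$ as the original does, and repeats each step of the original immediately after it. The node $v$ ignores the messages of $c$ during this time, so it also ignores those of the copy. Afterwards the copy of $c$ plays the clone, and its descendants take no step. Repeat for the other cloning steps. ∎

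From now on runs may use cloning. A class $\mathcal X$ of coloured trees has *type $(m,n)$* if:

- it contains a one-node tree in each state;
- it is closed under deleting subtrees, under steps, and under reactions of the root to outside messages;
- there is an order-reflecting map $\varphi:\mathcal X\to\mathcal T_m$ with $|\varphi(x)|\le n|x|$.

Fix such a class and a finite tree $K$ of narrow nodes. A *$K$-configuration* assigns states to $K$ and attaches trees of $\mathcal X$ below nodes of $K$. Embeddings of $K$-configurations fix $K$ pointwise. Declare each node of $K$ *silent* or *deaf*. A run is *admissible* if silent nodes never broadcast and deaf nodes never receive.

The attached trees can be arbitrarily many, so a direct bound would cost one more level of the tower. The next lemma avoids this.

**Lemma 5.4.** *Let $\mathcal X$ have type $(m,n)$ with $n\ge2$, and let $R$ be a $K$-configuration with at most $n$ nodes. If an admissible run leads from $C$ to a configuration above $R$, then one of length at most $\Lambda_{13m}(n)-n$ does.*

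*Proof.* We allow infinitely many trees below silent nodes. Let $\delta(D)$ be the least length of an admissible run from $D$ to a configuration above $R$. It is nonincreasing in $D$. We use the following property.

> $(*)$ If $\delta(D)\le i$, then some $D'\le D$ with $\delta(D')\le i$ has at most $n+i$ nodes, and at most $n$ trees attached to deaf nodes.

To see this, go backwards along the run, keeping at first only the copy of $R$. When a kept node receives from a child that is not kept, keep that child too. At the step that creates a kept clone, exchange the clone for the node it copies. Neither operation adds a child to a deaf node of $K$. The steps that involve no kept node can be dropped, and so can broadcasts of other nodes that the kept nodes ignore.

Finite $K$-configurations are well-quasi-ordered, so $\delta$ has a largest finite value $L$ on them. By $(*)$, $L$ bounds all finite values of $\delta$. We show that $n+L\le\Lambda_{13m}(n)$.

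*A chain of sets.* An *item* is a tree of $\mathcal X$ together with the silent node to which it is attached. Items at different nodes are incomparable. Let $I$ be the finite set of items with at most $n+L$ nodes. For a downward-closed $S\subseteq I$, let $C+S$ be $C$ with infinitely many copies of each item of $S$ added. Let $\ell(S)$ be the largest finite value of $\delta(C+S)$ over finite $C$.

Put $S_0=\emptyset$. Choose $S_{t+1}$ to maximise $\ell$ among the downward-closed sets that strictly contain $S_t$, until $S_r=I$. Write $\ell_t=\ell(S_t)$ and $\ell_{r+1}=0$. Then $\ell_0=L$.

For $1\le i\le L$, let $t=t(i)$ be the largest index with $\ell_t\ge i$. It is nonincreasing in $i$. Put $N_t=n+\ell_{t+1}$, so that $N_t<n+i$.

A shortest run witnessing $\ell_t$ passes through a configuration $C'+S_t$ at distance exactly $i$. Apply $(*)$ to it and remove the items that belong to $S_t$. We obtain $R_i$ with at most $n+i$ nodes, with all its items in $I\setminus S_t$, and with $\delta(R_i+S_t)=i$.

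*$R_i$ has few items.* Let $x\in I\setminus S_t$, and let $S'$ be the downward closure of $S_t\cup\{x\}$. The value $\delta(R_i+S')$ is finite, hence at most $\ell_{t+1}$. By $(*)$, some $D'\le R_i+S'$ with at most $N_t$ nodes has $\delta(D')<i$. Therefore $D'\not\le R_i+S_t$. This has two consequences.

- (a) Some item below $x$ and outside $S_t$ has at most $N_t$ nodes.
- (b) Fewer than $N_t$ items of $R_i$ are above $x$. Otherwise the items of $D'$ that use $S'\setminus S_t$ could be mapped to unused items of $R_i$.

By the type of $\mathcal X$, at most $n(4m)^{nN_t}$ items have at most $N_t$ nodes. By (a), each item of $R_i$ is above one of these that lies outside $S_t$. By (b), $R_i$ therefore has at most
$$J_t=n+N_t\,n\,(4m)^{nN_t}$$
attached trees, counting those at deaf nodes.

*A bad sequence.* For each value $t<r$ taken by $t(i)$, (a) gives an item $y_t\in S_{t+1}\setminus S_t$ with at most $N_t$ nodes. Let $y_r$ be a new symbol, incomparable with all items. The sequence $(y_{t(i)},R_i)_{1\le i\le L}$ is bad. Indeed, let $i<i'$.

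- If $t(i)=t(i')$, then $R_i\le R_{i'}$ would give $i'\le i$.
- If $t(i)>t(i')$, then $S_{t(i)}$ contains $y_{t(i')}$ but not $y_{t(i)}$, so $y_{t(i)}\not\le y_{t(i')}$.

Using $\varphi$, write $y_t$ as a $(|K|+1)$-tuple with one nonblank entry. Write $R_i$ as a $|K|(J_t+1)$-tuple that lists, for each node of $K$, its state and its attached trees, padded with blanks. The length of this tuple depends only on $t$. Apply Lemma 5.2(ii) to both tuples, and then to the resulting pair. We get a bad sequence over $4m+9\le13m$ labels whose $i$-th tree has size at most $2^{(n+i)^{13m}}$. Hence $n+L\le\Lambda_{13m}(n)$. ∎

**Lemma 5.5.** *Let $P$ be $k$-phase-bounded, let $\mathcal X$ and $R$ be as in Lemma 5.4, and suppose $(k+1)|K|<5n$. Suppose that some run of $K$-configurations leads from $C$ to a configuration above $R$. Then there is such a run from some $R_0\le C$ in which both $|R_0|$ and the length are at most $\Lambda_{13m+1}(n)$.*

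*Proof.* Group the steps according to the classes of the nodes of $K$ after the step. Each node changes class at most $k+1$ times, so there are at most $5n$ segments. In a segment, declare silent the nodes in a class $Q_j^r$, and deaf the others. The segment is then admissible.

Treat the segments from last to first. By Lemma 5.4 and $(*)$, a target of size at most $n'\geq n$ at the end of a segment is covered from a part of size at most $\Lambda_{13m}(n')$ of its first configuration. This takes at most $\Lambda_{13m}(n')-n'$ steps. Conclude by monotonicity and Lemma 5.2(i). ∎

**Theorem 5.6.** *For fixed $k$ and $d\ge3$, $\mathrm{Cover}(k,d)$ belongs to $\mathbf F_{\Omega_{d-1}}$.*

*Proof.* Take $h=d-1$ and colour all nodes narrow. Let $K$ be the path from the root to the covering node, and let $R$ be $K$ with its final states. The class of all narrow trees of height at most $h$ has type $(|Q|,n)$ for $n=(k+1)(d+1)$. By Lemma 5.5, it suffices to search the trees and runs of size at most $\Lambda_{13|Q|+1}(n)$. Conclude by Lemma 5.1(i). ∎

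### 5.3 Three phases need unbounded branching only at every other level

Now let $P$ be 3-phase-bounded. A node is *middle* in $Q_1^r\cup Q_2^r$, *late* in $Q_2^b\cup Q_3^b$, and *dead* in $Q_3^r$. A reception makes an early node middle, a broadcast makes a middle node late, and a reception makes a late node dead. A dead node never broadcasts.

We define classes of trees $\mathcal W_j$ and $\mathcal N_j$, and numbers $B_j$, by simultaneous induction.

- $\mathcal W_0$ and $\mathcal N_0$ consist of the single wide and the single narrow nodes, respectively.
- A tree of $\mathcal N_{j+1}$ has a narrow root and at most $B_j$ immediate subtrees, all in $\mathcal W_j$.
- A tree of $\mathcal W_{j+1}$ has a wide root, at most $|Q|$ immediate subtrees in $\mathcal W_j$, and any number in $\mathcal N_j$.
- For $j\le2h$, $B_j=\Lambda_{13m_j}(n_j)$, where $(m_j,n_j)$ is the following type of $\mathcal W_j$.

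In a tree of $\mathcal W_j$, contract every edge that leads to a wide child. Label each contracted piece by its isomorphism type and by the position of its parent in the piece above. This map reflects the order and does not increase size. The number $\mu_j$ of labels is elementary in $|Q|,B_0,\dots,B_{j-2}$. Narrow nodes are never adjacent, so the new height is at most $\lceil j/2\rceil$.

For $j\in\{2h-1,2h\}$, we take the type $(\mu_j,2)$. For $j\le2h-2$ there is a spare level. We replace label number $e$ by a fixed label with $e$ leaves $\mathsf l$ and $\mu_j-e$ leaves $\mathsf r$ below it, and take the type $(3,\mu_j+1)$.

By Lemma 5.1(ii) and induction, $B_0,\dots,B_{2h-2}$ are bounded by a function of $\mathscr F_{<\Omega_h}$ applied to $|Q|$. **Hence so is $\mu_{2h}$.**

An *open run* of a tree may contain *inputs*, in which the root reacts to a message from outside. Its *trace* is the sequence of inputs and broadcasts of the root. If a subtree's root is not cloned, the rest of the network depends only on the trace of that subtree.

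**Lemma 5.7.** *Let $j\le2h$, and let a tree have a narrow root $c$ and all its immediate subtrees in $\mathcal W_j$. Consider an open run in which $c$ is early after every input. Then the same trace can be obtained after deleting all but at most $B_j$ of these subtrees.*

*Proof.* If $c$ never broadcasts from a middle state, its trace is complete before it receives anything in this run. All subtrees can then be deleted.

Otherwise, let $\sigma$ be the last moment at which $c$ is early, or the start of the run if there is none. Let $\sigma'$ be the moment just before its broadcast from a middle state. Between $\sigma$ and $\sigma'$ there is no input and $c$ is silent. By Lemma 5.4 with $K=\{c\}$, this part can be replaced by at most $B_j$ steps that bring $c$ to the same state. They involve at most $B_j$ subtrees. Delete the others.

Before $\sigma$, the node $c$ receives nothing, so the deletion has no effect on it. After $\sigma'$, let $c$ alone repeat its steps up to the point where it originally became dead. ∎

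**Lemma 5.8.** *Let $j\le2h$. Suppose that an initial tree of height at most $j$ has an open run without cloning, with trace $w$ and final root state $q$. By deleting subtrees and colouring nodes, one obtains a tree of $\mathcal W_j$ that has an open run with trace $w$. Unless $q$ is dead, this run also ends with root state $q$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Colour the root $v$ wide. Let $\sigma$ be the last moment at which $v$ is early. Let $\sigma'$ be the moment just before its next broadcast, or the end of the run if there is none.

After $\sigma'$, any reception makes $v$ dead. So we may drop all steps of its descendants after $\sigma'$, and its own steps after it originally became dead. It remains to reproduce the behaviour of its children up to $\sigma'$.

*Children that are early at $\sigma$.* Such a child $c$ gets all its inputs up to $\sigma'$ before $\sigma$. Colour it narrow. If it is not a leaf, apply the induction hypothesis to its immediate subtrees, and then apply Lemma 5.7. Its subtree is now in $\mathcal N_{j-1}$.

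*The other children.* Recall that $v$ receives nothing before $\sigma$, and broadcasts nothing between $\sigma$ and $\sigma'$. Children that are dead at $\sigma$ can thus be deleted.

Let $c$ be middle at $\sigma$. Consider the steps in its subtree from $\sigma$ until its next broadcast, or until $\sigma'$ if that comes first. They do not interact with $v$, so we move them before $\sigma$. From then on, $c$ receives nothing without becoming dead. This also holds for children that are late at $\sigma$. Hence all these children can produce their broadcasts after $\sigma$ without any descendants.

For each state held at $\sigma$ by one of these children, keep one such child and stop its run at $\sigma$. By induction, its subtree can be taken in $\mathcal W_{j-1}$, with the same trace and the same final state. Delete the other such children. At $\sigma$, create one clone for each of the original ones, and let the clones perform their remaining steps. At most $|Q|$ wide children remain. ∎

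**Theorem 5.9.** *For fixed $h\ge2$ and $d\le2h+2$, $\mathrm{Cover}(3,d)$ belongs to $\mathbf F_{\Omega_h}$.*

*Proof.* Take a covering run, and let $\pi$ be the path from the root to the covering node. Call a node *upper* if it lies on $\pi$ or has depth at most $1$. Colour the upper nodes narrow. The subtrees that hang from them have height at most $2h$, so by Lemma 5.8 we may assume that they lie in $\mathcal W_{2h}$.

Let $\mathcal X=\mathcal W_{2h}\cup\mathcal N_{2h+1}$. Represent its elements by $(B_{2h}+2)$-tuples. A tree of $\mathcal W_{2h}$ occupies the first entry. A tree of $\mathcal N_{2h+1}$ occupies the other entries, with its root state followed by its immediate subtrees. By Lemma 5.2(ii), $\mathcal X$ has type $(m,n_0)$ with
$$m=2\mu_{2h}+3,\qquad n_0=B_{2h}+d+4.$$

Cut the run into at most five periods in each of which the root is silent or deaf. Treat them from last to first, starting with $\pi$ and its final states as the target. Let the current target $R$ be a part of the last configuration of a period, containing $\pi$, with at most $n\ge n_0$ nodes. Let $K$ be its set of upper nodes.

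Every upper node outside $K$ is a child of the root, and all its immediate subtrees are in $\mathcal W_{2h}$. If the root is deaf during the period, delete these children. If it is silent, they get no input, and Lemma 5.7 puts their subtrees in $\mathcal N_{2h+1}$. In both cases the period becomes a run of $K$-configurations that still covers $R$. Lemma 5.5 then gives a target of size at most $\Lambda_{13m+1}(n)$ for the preceding period, and a run of at most that length.

We have $B_{2h}\le\Lambda_{13m+1}(2)$. By Lemma 5.2(i), the resulting initial tree and each of the five runs have size at most
$$\Lambda_{13m+1}^{\,d+10}(2)\le\Lambda_{13m+2}(d+10).$$
We have only deleted nodes from the initial tree, so its height is at most $d$.

The number $m$ is bounded by a function of $\mathscr F_{<\Omega_h}$ applied to $|Q|$. By Lemma 5.1(i), an exhaustive search for such a run is an $\mathbf F_{\Omega_h}$ algorithm. It is sound by Lemma 5.3. ∎

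Corollary 4.5 and Theorem 5.9 give Theorem 3.2(1). They also show that, for $h\ge3$, the height $2h+1$ in Theorem 4.4 cannot be replaced by $2h$.

## 6 Hardness for Five Phases

With five phases, a child can report an unbounded amount of information after it has questioned its own children. Its parent can then hold a *roll call*, in which it hears one answer for each entry of a list. This gives one level of ordinal exponentiation per level of the tree.

The difficulty is that nothing forces a roll call to be complete. We therefore produce a sequence of words in which each word certifies the one before it, including the roll calls of that word. The last word is fixed by the finite control.

Fix $h\ge3$ and a problem in $\mathbf F_{\Omega_h}$, decided by a Turing machine $M$. From an input $y$, compute in $\mathscr F_{<\Omega_h}$ a number $n\ge|y|$ such that $M$ stops within $F_{\Omega_h}(n)-n$ steps.

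### 6.1 Comparing ordinals by roll calls

A *tag* is a word $\langle\mathsf l^\mu\mathsf r^\nu\rangle$. An *$\ell$-roll call* is a word $\lfloor_\ell\bullet\,y_1\cdots y_e\rfloor$, where the $y_i$ are tags. The *complete* roll call $\rho_\ell(p)$ lists the tags $\langle\mathsf l^e\mathsf r^{p-e}\rangle$ for $1\le e\le p$.

A *1-word* is a word over $\mathsf a_0,\dots,\mathsf a_{n+1}$, and a *1-query* is a word over primed copies of these letters. An *$(\ell+1)$-word* and an *$(\ell+1)$-query* have the forms
$$u=u_1\#_\ell\cdots u_q\#_\ell,\qquad v=v_1\#'_\ell\cdots v_p\#'_\ell\,\rho,$$
where the $u_j$ are $\ell$-words, the $v_i$ are $\ell$-queries, and $\rho$ is any $\ell$-roll call. We write $v^\circ$ for $v$ without $\rho$.

A pair $(i,j)$, with $1\le i\le p$ and $1\le j\le q$, *fits* the tag $\langle\mathsf l^\mu\mathsf r^\nu\rangle$ if $\mu\le\min(i,j)$ and $\nu\le p-i$. For the $e$-th tag of $\rho_\ell(p)$, this means $i=e\le j$.

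A 1-word *passes* a 1-query if it contains each $\mathsf a_e$ at least as often as the query contains $\mathsf a'_e$. An $(\ell+1)$-word $u$ *passes* $v$ if every tag of $\rho$ has a fitting pair $(i,j)$ such that $u_j$ passes $v_i$.

For a 1-word $x$, let $\mathrm{qry}(x)$ be its primed copy. At higher levels, let
$$\mathrm{qry}(x_1\#_\ell\cdots x_p\#_\ell)=\mathrm{qry}(x_1)\#'_\ell\cdots\mathrm{qry}(x_p)\#'_\ell\,\rho_\ell(p).$$
Say that $u$ *dominates* $x$ if $u$ passes $\mathrm{qry}(x)$. Above level 1, this means that each $x_i$ is dominated by some $u_j$ with $j\ge i$.

Code the ordinal $\omega^{n+1}c_{n+1}+\dots+c_0$ by the 1-word $\mathsf a_0^{c_0}\cdots\mathsf a_{n+1}^{c_{n+1}}$. At level $\ell+1$, code $\omega^{\beta_1}+\dots+\omega^{\beta_p}$, where $\beta_1\ge\dots\ge\beta_p$, by listing the level-$\ell$ codes of its exponents. By induction on the level, every code dominates itself, and *the code of an ordinal never dominates the code of a larger one*.

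### 6.2 Words that certify their predecessors

Consider the Hardy computation with the rules $(\alpha+1,z)\to(\alpha,z+1)$ and $(\lambda,z)\to(\lambda[z],z)$, started from $(\omega^{\Omega_h[n]},n)$. It ends in $(0,F_{\Omega_h}(n))$ [9]. Its ordinals $\alpha_1>\dots>\alpha_{L+1}=0$ therefore satisfy $L\ge F_{\Omega_h}(n)-n$.

Let $x_j$ be the level-$h$ code of $\alpha_j$. Step $j$ lengthens any sum in the Cantor normal form by at most $n+j$ terms. As $h$ is fixed, $x_j$ can be computed in space polynomial in $n+j$.

Put $N_j=2^{2^{n+j}}$. For $1\le i\le L$, define
$$
\begin{aligned}
H_i&=x_1\mathsf c^{N_1}\#_h\cdots x_i\mathsf c^{N_i}\#_h,\\
V_i&=\mathrm{qry}(x_1)\mathsf c'^{N_1}\#'_h\cdots\mathrm{qry}(x_{i+1})\mathsf c'^{N_{i+1}}\#'_h\,\rho_h(i+1),\\
w_i&=H_i\,\S\,V_i\,f_i,
\end{aligned}
$$
where the flag $f_i\in\{\mathsf{yes},\mathsf{no}\}$ tells whether $M$ accepts $y$ within $i$ steps.

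A word $H\,\S\,V f$ is *well shaped* if $f$ is a flag and
$$H=u_1\mathsf c^{K_1}\#_h\cdots u_q\mathsf c^{K_q}\#_h,\qquad V=v_1\mathsf c'^{K'_1}\#'_h\cdots v_p\mathsf c'^{K'_p}\#'_h\,\rho,$$
for $h$-words $u_j$, $h$-queries $v_i$ and an $h$-roll call $\rho$, where $H$ begins with $H_1$. We call the factors $u_j\mathsf c^{K_j}\#_h$ *entries*. Well-shaped words form a regular language with an automaton of size elementary in $n$.

For a number $j$, consider two tests on the part $z$ of a well-shaped word that follows an entry.

- **(A)** $j\le L$, the word $z$ begins with the entry $x_{j+1}\mathsf c^{N_{j+1}}\#_h$, and no later entry $u\mathsf c^K\#_h$ has $u$ dominating $x_{j+1}$.
- **(B)** $j\le L$ and $z=\S\,V_jf_j$.

Both tests can be done in one pass over $z$ in space $O(\log N_j)$. Counting up to $N_{j+1}=N_j^2$ fits in this space. To test domination of $x_{j+1}$, store at each level the current position or letter counts, capped at $|x_{j+1}|$, and the set of factors of $x_{j+1}$ matched so far.

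By the usual simulation of tapes by counters [4], each test is performed by a machine with finitely many counters that range over $[0,N_j]$ and can be tested against both bounds. This machine computes $j$ from the bound, so it does not depend on $j$.

As in [10], we turn it into a reset automaton with a *budget* $K$ and a *demand* $K'$. Each counter becomes a pair of counters whose sum is initially $K$. Zero tests become resets. At the end, every pair must have sum at least $K'$. Acceptance then requires $K\ge K'$. If $K=K'=N_j$, no reset can lose anything, so the automaton accepts exactly when the test holds for $j$.

Let $w$ be well shaped, with entries $u_j\mathsf c^{K_j}\#_h$, and let $V$ be the query part of another well-shaped word. We say that $w$ *passes* $V$ if every tag in the final roll call of $V$ has a fitting pair $(i,j)$ such that:

1. $u_j$ passes $v_i$;
2. $j=1$ if $i=1$;
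3. with budget $K_j$ and demand $K'_i$, the reset automaton accepts the part of $w$ after its $j$-th entry, for test (A) if $i<p$ and for test (B) if $i=p$.

**Lemma 6.1.** *For $i\le L$, a well-shaped word $w$ passes $V_i$ if and only if $i<L$ and $w=w_{i+1}$.*

*Proof.* The word $w_{i+1}$ passes $V_i$ with the pairs $(e,e)$, because the ordinals $\alpha_e$ decrease.

Conversely, suppose that $w$ passes $V_i$. The roll call is complete, so it gives a pair $(e,j_e)$ satisfying 1–3 for each $e\le i+1$. We show by induction on $e$ that $w$ begins with $H_e$ and that $j_e=e$. For $e=1$, this follows from the shape of $w$ and condition 2.

Assume it for $e\le i$. The budget and the demand both equal $N_e$, so test (A) holds for $e$. Hence $w$ begins with $H_{e+1}$, and no later entry dominates $x_{e+1}$. The earlier entries have budgets smaller than the demand $N_{e+1}$. Therefore $j_{e+1}=e+1$.

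Finally, test (B) holds for $e=i+1$. This says that $i<L$ and $w=w_{i+1}$. ∎

### 6.3 Passing a word between two broadcasting processes

A *link* connects a *speaker* role to a *reader* role. For each letter $a$, it has messages $a^\downarrow,\bar a^\downarrow$, which readers watch, and $a^\uparrow,\bar a^\uparrow$, which speakers watch. Both roles handle only words with well-formed roll calls, ending with a marker $\lhd$.

- A speaker *says* $a$ by broadcasting $a^\downarrow$ and then $\bar a^\downarrow$. Between the two it ignores only $a^\uparrow$. In its other states it ignores only the barred $\uparrow$-messages.
- A reader normally reads $a$ by *echoing* it: it guesses $a$ and broadcasts $a^\uparrow$ and then $\bar a^\uparrow$. Between the two it ignores only $\bar a^\downarrow$. In its other states it ignores only the unbarred $\downarrow$-messages.
- The broadcast that completes the echo of an opening marker $\lfloor_\ell$ may instead lead the reader to *hear* the rest of that roll call. It then ignores no $\downarrow$-message, and reads each letter $a$ by receiving $a^\downarrow$ and $\bar a^\downarrow$. After $\rfloor$ it returns to echoing.

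A speaker can serve any number of readers without a failure. For each letter it sends $a^\downarrow$, the echoing readers send $a^\uparrow$, it sends $\bar a^\downarrow$, and they send $\bar a^\uparrow$. Saying and echoing involve no reception.

**Lemma 6.2.** *On any topology, suppose that a reader $v$ has just finished reading $z\lhd$, and that an adjacent speaker $u$ of the same link has not failed. Then $u$ has said $z\lhd$.*

*Proof.* Suppose that both have handled the same prefix and that $v$ echoes the next letter. Their next four messages on the link must be $a^\downarrow,a^\uparrow,\bar a^\downarrow,\bar a^\uparrow$ for a single $a$. At each of the four points, any other message makes one of them fail. So they remain in step.

Now suppose that $v$ starts hearing a roll call. By the same argument, all its adjacent speakers that have not failed have just said the opening marker. The next message of each is therefore $\bullet^\downarrow$. The reader accepts this message only once, so a single speaker supplies the whole roll call.

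Assume that this speaker is not $u$. After the roll call, $v$ broadcasts some $a^\uparrow$ with $a\neq\bullet$. If by then $u$ has sent nothing more, or only $\bullet^\downarrow$, then $u$ fails. If it has also sent $\bar\bullet^\downarrow$, then $v$ has failed. Both are excluded. So $u$ supplied the roll call, and the two are again in step. ∎

### 6.4 Assembling the protocol

We use links $1,\dots,h+1$ and *answer channels* $1,\dots,h$. For $\ell<h$, link $\ell$ carries a word $u\,v^\circ\lhd$, where $u$ is an $(\ell+1)$-word and $v$ an $(\ell+1)$-query. Link $h$ carries $w\,V^\circ\lhd$, and link $h+1$ carries $w\,V\lhd$.

A **witness of level $\ell$**, for $1\le\ell\le h$, acts as follows.

1. It reads a word on link $\ell$, and chooses on the way one factor $u_j$ and one factor $v_i$.
2. If $\ell\ge2$, it says $u_jv_i^\circ\lhd$ on link $\ell-1$ as it echoes these factors. It then *hears* the final roll call of $v_i$. For each tag that it hears, it must receive the same tag, letter by letter, and then $\mathsf{done}$, on answer channel $\ell-1$. It watches this channel throughout. It echoes the rest of its input.
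3. After reading $\lhd$, it broadcasts one tag on answer channel $\ell$.
4. Meanwhile it submits one request to a checker of Lemma 4.3, its *helper*. The request contains everything that it echoes, with the chosen factors marked, followed by its tag.
5. After the helper's $\mathsf{ok}$, it broadcasts $\mathsf{done}$ on answer channel $\ell$.

The helper checks that $(i,j)$ fits the tag. For $\ell=1$ it also checks that $u_j$ passes $v_i$. These conditions compare later counts with earlier ones, so a counter automaton suffices. For $\ell=h$, the helper is a reset automaton that also checks conditions 2 and 3 of Section 6.2.

A witness broadcasts, receives during one roll call, broadcasts, receives $\mathsf{ok}$, and broadcasts. It thus needs five phases. The remaining roles need at most three.

- A **supervisor** reads $wV\lhd$ on link $h+1$ and says $wV^\circ\lhd$ on link $h$. It hears the final roll call of $V$ and collects the answers on answer channel $h$, as in item 2. After echoing $\lhd$, it broadcasts its own $\mathsf{ok}$ message.
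- A **courier** of the root broadcasts a request $[w](V)$ as in Section 4, while saying $wV\lhd$ on link $h+1$. It broadcasts $\mathsf{done}$ after receiving a supervisor's $\mathsf{ok}$.
- The **root** guesses well-shaped words $w^{(r)},\dots,w^{(1)}$ in this order, with $r\ge2$. It checks that $w^{(r)}$ has the flag $\mathsf{yes}$ and that $w^{(1)}=w_1$. For each $i<r$ it writes $[w^{(i+1)}](V^{(i)})$ in slot number $i\bmod2$, where $V^{(i)}$ is the query part of $w^{(i)}$. It then enters the target state.

The protocol can be built in time elementary in $n$.

**Lemma 6.3.** *On any topology, if a courier of the root with request $[w](V)$ broadcasts $\mathsf{done}$, then $w$ passes $V$. Conversely, if $w$ passes $V$, the courier can do so with a subtree of height at most $h+3$.*

*Proof.* We show by induction on $\ell$ that, when a witness broadcasts $\mathsf{done}$, its pair $(i,j)$ fits its tag and $u_j$ passes $v_i$. By Lemma 4.1(a), the conditions checked by its helper hold. This settles $\ell=1$.

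Let $\ell\ge2$. As in Lemma 4.1(b), each tag received on answer channel $\ell-1$ comes, with its $\mathsf{done}$, from a single adjacent witness of level $\ell-1$. By Lemma 6.2, that witness has read $u_jv_i^\circ\lhd$. By induction, it provides a fitting pair for this tag whose word passes its query. Hence $u_j$ passes $v_i$.

The same argument shows that a supervisor broadcasts $\mathsf{ok}$ only if it has read some $wV\lhd$ such that $w$ passes $V$. By Lemma 6.2, this is the word of the courier.

Conversely, give the courier one supervisor. Give the supervisor, and recursively each witness of level at least $2$, one witness per tag of the roll call that it hears, with a suitable pair $(i,j)$. Give each witness its helper.

Schedule each letter as in Section 6.3. Before the next letter, let every reader complete the pending work with its own children. A witness that has finished reading waits until its tag is called. No node fails in this run.

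A witness of level $\ell<h$ has a subtree of height at most $\ell+1$. One of level $h$ has height at most $\max(h+1,4)=h+1$. The supervisor and the courier add two levels. ∎

**Theorem 6.4.** *For fixed $k\ge5$ and $d\ge5$, $\mathrm{Cover}(k,d)$ is $\mathbf F_{\Omega_{d-4}}$-hard.*

*Proof.* Let $h=d-4$. If $h\le2$, then $2h+1\le d$ and Corollary 4.5 applies. Otherwise we use the protocol above.

Suppose that the target is covered. By the argument of Lemma 4.1(b), and by Lemma 6.3, each $w^{(i+1)}$ passes $V^{(i)}$. Starting from $w^{(1)}=w_1$, Lemma 6.1 gives $r\le L$ and $w^{(i)}=w_i$ for all $i$. The flag of $w_r$ shows that $M$ accepts $y$.

Conversely, if $M$ accepts $y$, then $f_L=\mathsf{yes}$. The root guesses $w_L,\dots,w_1$. By Lemmas 6.1 and 6.3, it reaches the target on a tree of height at most $h+4=d$. ∎

Together with Theorem 5.6, this completes the proof of Theorem 3.2.

## References

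1. A. R. Balasubramanian and F. Schmidt. The complexity of nested reset counter systems. LICS 2026. arXiv:2605.14850.
2. R. Delpy, A. Muscholl and G. Sutre. On parameterized verification over tree topologies. CONCUR 2026. arXiv:2606.27172.
3. G. Delzanno, A. Sangnier and G. Zavattaro. Parameterized verification of ad hoc networks. CONCUR 2010.
4. P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory* 2, 1968.
5. L. Guillou, A. Sangnier and N. Sznajder. Phase-bounded broadcast networks over topologies of communication. CONCUR 2024. arXiv:2406.15202.
6. R. Lazić and S. Schmitz. The complexity of coverability in ν-Petri nets. LICS 2016.
7. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6, 1978.
8. S. Schmitz. Complexity bounds for ordinal-based termination. Reachability Problems 2014.
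9. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016.
10. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.

## A Proof of Lemma 5.1

We use the standard method of residuals, as in [1]. Write $\oplus$ for the natural sum, and $\gamma\cdot i$ for the natural sum of $i$ copies of $\gamma$.

For $\alpha=\omega^{\beta_1}\oplus\dots\oplus\omega^{\beta_k}$, let $W_\alpha$ be the disjoint union of the orders $\mathbb M(W_{\beta_e})$ of finite multisets under embedding. Its elements are trees. Let $\|\alpha\|$ be the number of symbols $\omega$ in $\alpha$, with all sums written out. We have $\mathcal T_m=W_{\theta_h}$, where $\theta_0=m$ and $\theta_{e+1}=\omega^{\theta_e}\cdot m$.

**Claim.** *Let $x\in W_\alpha$ have height at most $e$ and lie in the summand $\omega^\beta$. One can replace this summand by a smaller ordinal to obtain $\alpha'$ with $\|\alpha'\|\le\|\alpha\|(2|x|)^{3e}$, such that $\{y\in W_\alpha: x\not\le y\}$ has an order-reflecting map into $W_{\alpha'}$ that increases neither size nor height.*

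*Proof.* Write $x=\{x_1,\dots,x_k\}$. If $k=0$, delete the summand. Otherwise, let $x_j$ lie in the summand $\omega^{\gamma_j}$ of $\beta$, and let $\beta'_j$ be given by induction for $x_j\in W_\beta$.

Let $y$ lie in the same summand as $x$, with $x\not\le y$. For some $j$, the number $i$ of elements of $y$ above $x_j$ is less than $k$, since otherwise $x$ would embed greedily. These $i$ elements lie in $\mathbb M(W_{\gamma_j})$, and the others map into $W_{\beta'_j}$. So $y$ maps into
$$\mathbb M(W_{\gamma_j})^i\times\mathbb M(W_{\beta'_j})\cong\mathbb M(W_{\gamma_j\cdot i\,\oplus\,\beta'_j}).$$
Replace $\omega^\beta$ by $\bigoplus_{j\le k}\bigoplus_{i<k}\omega^{\gamma_j\cdot i\oplus\beta'_j}$. Each exponent is below $\beta$, because $\omega^{\gamma_j}$ exceeds $\gamma_j$ and the ordinals below it are closed under natural sums. Finally,
$$\|\alpha'\|\le\|\alpha\|+k^2\bigl(1+k\|\alpha\|+\|\alpha\|(2|x|)^{3e-3}\bigr)\le\|\alpha\|(2|x|)^{3e}.\qquad∎$$

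Apply the claim repeatedly to a bad sequence $t_{n+1},\dots,t_N$ with $|t_i|\le2^{i^m}$. We obtain a descending sequence of $N-n$ ordinals below $\theta_h$. Its term number $e$, counted from $0$, has norm at most $g^e(z)$, where $g(x)=2^x$ and $z$ is elementary in $m+n$.

By the length function theorem for ordinals [8], such a sequence below $\omega^\beta$ has length at most $F_{g,\beta}(z)$, provided that $z$ bounds the coefficients of $\beta$. Here $F_{g,\beta}$ is the fast-growing function with base function $g$. By the proof of [9, Theorem 4.2], $F_{g,\beta}\le F_{3+\beta}\circ p$ for some $p\in\mathscr F_{<3+\beta}$.

Taking $\beta=\Omega_h$ proves (i). Taking $\beta=\theta_{h-1}+1<\Omega_h$ proves (ii). ∎
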